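# The Exact Limit of Debiasing Infinite Centered Random Forests - Application to Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate in the Central Limit Theorem (CLT) for the Infinite Centered Random Forest (ICRF) is limited by the bias of the forest. We determine how much can be gained by combining the ICRF predictions at a query point over all depths and subsample sizes. Up to logarithmic factors, the best mean squared error is $n^{-\omega}$, where $\omega$ is a harmonic measure in an explicit plane domain. For Lipschitz functions of $d$ variables, $\omega$ is strictly larger than the exponent of the ICRF and strictly smaller than the minimax exponent $2/(d+2)$. It is of order $1/\log d$ for additive functions and $d^{-3/5}$ for functions with bounded mixed derivatives, whereas the exponent of the ICRF remains of order $1/d$. The lower bound comes from a bump that is invisible at every depth. It applies to all affine combinations of forests, and to nonlinear rules that read the forests with finite precision. It is attained by putting signed weights on the levels of one forest, and this estimator satisfies a CLT centered at the regression function. Both results extend to forests trained on rebalanced data.

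## 1 Introduction

### 1.1 Motivation and context

Given a label $Y\in\{0,1\}$ and a covariate $X\in[0,1]^d$ with $d\ge2$, we consider inference on
$$\mu(\mathbf x)=\mathbb P(Y=1\mid X=\mathbf x)$$
at a query point $\mathbf x$. This probability is often estimated by a random forest (Breiman, 2001), which is trained on rebalanced data when one class is rare.

CLTs for forests go back to Mentch and Hooker (2016) and Wager and Athey (2018). Mayala, Scornet, Tillier and Wintenberger (2025), hereafter MSTW, proved one with an explicit rate for the ICRF. At depth $k$, the variance is $2^k/n$ up to a power of $k$, and the bias is $O(\alpha_1^k)$ with $\alpha_1=1-1/(2d)$. Balancing the two gives the squared error $n^{-\omega_0}$, where
$$\omega_0=\frac{\log(1/\alpha_1)}{\log(\sqrt2/\alpha_1)}\underset{d\to\infty}{\sim}\frac1{d\log2}.$$
To center their CLT at $\mu(\mathbf x)$, MSTW undersmooth, so their rate is slower than this. The same is true of their importance sampling estimator, which removes the bias due to rebalancing but keeps the bias due to smoothing. They note that bagged nearest neighbours do better, reaching the minimax exponent $2/(d+2)$ of Stone (1980).

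A bias that decays geometrically suggests extrapolating in the depth. For Mondrian forests, a signed combination of a fixed number of forests removes the leading bias terms and is minimax optimal (Cattaneo, Klusowski and Underwood, 2023). We ask for the best rate that can be obtained from the ICRF predictions at $\mathbf x$, and whether a CLT holds at that rate.

Section 2 defines the critical exponent and states the lower bounds and the matching CLT. Section 3 treats rebalanced data, and Section 4 evaluates the exponent numerically. The lower bounds are proved in Appendix A, the CLTs in Appendix B, and the estimates of the exponent in Appendix C.

### 1.2 Main contributions

We first construct a bump of height $n^{-\omega/2}$ at $\mathbf x$, up to logarithms, which is hidden in the noise of the forest at every depth and subsample size (Theorem 2.3). It follows that no debiasing based on these predictions beats the exponent $\omega$ (Theorem 2.4). In the Lipschitz model of MSTW we have $\omega<2/(d+2)$, so the gap with nearest neighbours cannot be closed in this way. Moreover, an affine combination of $o(\log n)$ depths cannot even beat $\omega_0$. In particular, no jackknife of fixed order improves the exponent.

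We then show that $\omega$ is attained (Theorem 2.6). The estimator gives deterministic signed weights to the levels of a single ICRF. It satisfies a CLT centered at $\mu(\mathbf x)$, with an explicit variance, for subsample sizes up to $s=n$. Since $\omega>\omega_0$, the gain over the ICRF is polynomial in $n$. For structured regression functions the dependence on the dimension changes as well (Table 1).

| Regression function | ICRF | Best debiasing |
|---|---|---|
| Lipschitz | $\omega_0$ | $\omega_0<\omega<2/(d+2)$ |
| Lipschitz, interactions of order at most $q$ | $\omega_0$ | $\omega\asymp 1/(q\log(2d/q))$ |
| Lipschitz and additive | $\omega_0$ | $\omega\sim1/\log_2d$ |
| Bounded mixed derivatives | $\omega_0$ | $\omega\asymp d^{-3/5}$ |

*Table 1: Exponent of the worst-case mean squared error at a point. Implicit constants are absolute.*

Finally, rebalancing followed by the importance sampling correction leaves $\omega$ unchanged, and we give the exact limiting variance in that setting (Corollary 3.1).

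### 1.3 Related Work

**Centered Random Forests.** The model is due to Breiman (2004) and was analyzed by Biau (2012). Klusowski (2021) obtained the exponent $\omega_0$ and showed that it is sharp even for linear functions. We use the description of leaves by multinomial split counts found in these works. Bettinger, Portier and Saumard (2025) show that one centered tree has almost sure pointwise error at most $n^{-1/(d+2)+o(1)}$. This is compatible with our bounds, because it does not control the mean squared error and one tree is not a function of the ICRF predictions. Tan, Agarwal and Yu (2022) prove that single trees fail to exploit additivity.

**Debiasing forests.** The closest positive result is the generalized jackknife of Cattaneo, Klusowski and Underwood (2023), from which we take the idea of combining forests of different complexities. Agarwal et al. (2022) combine the node means along a path in order to regularize a tree. The closest negative result is due to Mahler (2026). For uniform splits, he proves a lower bound that no constant affine correction of one forest can beat, while a joint ridge refit of all nodes is faster. He explicitly leaves aside signed combinations of forests and nonlinear corrections.

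**Complex analysis and linear estimation.** The duality between linear estimators and two-point lower bounds is classical (Donoho, 1994). Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017) combine such a duality with Hadamard-type inequalities to invert binomial thinning in population recovery. Our proofs follow that strategy. The role of harmonic measure in analytic continuation is also classical (see Trefethen, 2020), and our weights come from a Faber-type construction. The new steps are the reduction of the forest to a plane domain and the statistical results that follow.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$. For $\nu\in\mathbb N^r$, let $|\nu|=\sum_j\nu_j$ and $\pi(\nu)=r^{-|\nu|}|\nu|!/\prod_j\nu_j!$. The vector $y_J$ collects the coordinates of $y$ indexed by $J$. The dimension is fixed as $n\to\infty$. The constant $C$ may change from line to line and never depends on $n$.

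## 2 Debiasing Infinite Centered Random Forests

### 2.1 Preliminaries

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$. A centered tree of depth $\ell$ is built as follows.

1. Draw $s$ observations uniformly without replacement.
2. Starting from $[0,1]^d$, cut every cell at its midpoint along an independent uniform coordinate. Perform $\ell$ such rounds.
3. Predict the mean label of the drawn observations in the leaf of $\mathbf x$, or $0$ if there are none.

The ICRF prediction $\widehat\mu_{s,\ell}$ at $\mathbf x$ is the expectation of this prediction given the data.

Let $I_j(t)$ be the dyadic interval of length $2^{-t}$ containing $x_j$, and put $Q_m=\prod_jI_j(m_j)$ for $m\in\mathbb N^d$. The leaf of $\mathbf x$ is $Q_{K^\ell}$, where $\mathbb P(K^\ell=m)=\pi(m)$ for $|m|=\ell$. Let $N_m$ be the number of observations in $Q_m$ and $\overline Y_m$ their mean label, with $0/0=0$. By symmetry of the subsampling,
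$$\widehat\mu_{s,\ell}=\sum_{|m|=\ell}\pi(m)h_s(N_m)\overline Y_m,\qquad h_s(N)=1-\binom{n-N}{s}\Big/\binom ns.\tag{1}$$
We write $\langle f\rangle_m$ for the Lebesgue average of $f$ over $Q_m$. The noiseless forest is
$$\mathcal A_\ell f=\sum_{|m|=\ell}\pi(m)\langle f\rangle_m .$$

Smoothness is measured by the mixed differences
$$\Delta_Jf(y,z)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}f(y_{J'},z_{J'^c}),\qquad J\subset\{1,\dots,d\}.$$
For integers $1\le\sigma\le q\le d$, let $\mathcal F_{\sigma,q}(L)$ be the set of functions $f$ such that
$$|\Delta_Jf(y,z)|\le L\prod_{j\in J}|y_j-z_j|\ \text{ if }1\le|J|\le\sigma,\qquad\Delta_Jf\equiv0\ \text{ if }|J|>q.$$
Up to the value of $L$, the class $\mathcal F_{1,d}$ is the Lipschitz class of MSTW. The class $\mathcal F_{1,q}$ consists of sums of Lipschitz functions of $q$ coordinates, so $\mathcal F_{1,1}$ is the additive model. The class $\mathcal F_{d,d}$ corresponds to bounded mixed derivatives, and contains any given $C^d$ function when $L$ is large enough.

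We use three conditions.

- **(H0) Covariate Condition:** $X$ is uniform on $[0,1]^d$.
- **(H1) Smoothness Condition:** $\mu\in\mathcal F_{\sigma,q}(L)$, with $L>0$.
- **(G1) Tree complexity Condition:** the largest depth $k$ satisfies $s/(k2^k)\to\infty$.

The risk $\mathcal R(F)$ of an estimator $F$ is the supremum of $\mathbb E(F-\mu(\mathbf x))^2$ over all distributions satisfying **(H0)** and **(H1)**.

### 2.2 The critical exponent

For $1\le r\le q$, set
$$\sigma_r=\min(1,\sigma/r),\qquad a_r=1-\frac rd,\qquad\rho_r=\frac rd\,2^{-\sigma_r},\qquad D_r=\{w\in\mathbb C:|w-a_r|\le\rho_r\}.$$
Let $\mathcal K=D_1\cup\dots\cup D_q$ and $\Omega=\{|w|<\sqrt2\}\setminus\mathcal K$. Since $1/2\le2^{-\sigma_r}\le2^{-1/r}\le1-1/(2r)$, we have
$$\frac r{2d}\le\rho_r\le\frac{r-1/2}d.\tag{2}$$
Hence consecutive discs overlap and $\mathcal K\subset\{|w|\le\alpha_1\}$. All centers are real, so $\mathcal K$ is bounded by a Jordan curve. Thus $\Omega$ is doubly connected and contains the annulus $\alpha_1<|w|<\sqrt2$.

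**Definition 2.1 (Critical exponent).** Let $u$ be the harmonic function on $\Omega$ with boundary values $0$ on $\partial\mathcal K$ and $1$ on $\{|w|=\sqrt2\}$. The critical exponent is $\omega=\omega_{\sigma,q}=u(1)$.

Equivalently, $\omega$ is the probability that planar Brownian motion started at $1$ reaches the circle of radius $\sqrt2$ before $\mathcal K$. The geometry has the following informal meaning. As a function of the depth $\ell$, the bias due to an interaction of order $r$ is a superposition of sequences $w^\ell$ with $w\in D_r$. The noise grows like $(\sqrt2)^\ell$. The target $\mu(\mathbf x)$ is a constant sequence, which corresponds to $w=1$.

**Proposition 2.2.** *For all $d\ge2$:*

i) *$\omega_0<\omega_{\sigma,q}<1$ for all $\sigma\le q$, and $\omega_{1,d}<2/(d+2)$.*

ii) *We have*
$$\frac1{2q\log(5d/q)}\le\omega_{1,q}\le\frac{\log2}{q\log(1+0.4\,d/q)},$$
*and $\omega_{1,1}\sim1/\log_2d$ as $d\to\infty$.*

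iii) *$\frac1{12}d^{-3/5}\le\omega_{d,d}\le3d^{-3/5}$.*

Proposition 2.2 is proved in Appendix C. The power $3/5$ appears because, for $\sigma=d$, the discs nearly fill a cone whose complement has opening $5\pi/3$.

### 2.3 Lower bounds

**Theorem 2.3.** *Let $\mathbf x\in[0,1]^d$. For all $n$ large enough, there is a function $\xi\in\mathcal F_{\sigma,q}(1)$ of the first $q$ coordinates, with $\|\xi\|_\infty\le1$ and $\int\xi=0$, such that*
$$\xi(\mathbf x)\ge\frac{n^{-\omega/2}}{C(\log n)^q}\qquad\text{and}\qquad|\mathcal A_\ell\xi|\le\sqrt{2^\ell/n}\quad\text{for all }\ell\ge0.\tag{3}$$
*Moreover, let $p\in(0,1)$ and $0<\eta\le\min(p,1-p)$. Under **(H0)**, samples with regression functions $p$ and $p+\eta\xi$ can be coupled so that their forests satisfy*
$$\mathbb E\max_{1\le s\le n}\big(\widehat\mu^{(1)}_{s,\ell}-\widehat\mu^{(0)}_{s,\ell}\big)^2\le12\,\eta\,\frac{2^\ell}n\qquad\text{for all }\ell\ge0.\tag{4}$$

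Both distributions have the same class proportion $p$. The example yields the first two bounds of the next theorem.

**Theorem 2.4.** *Let $\mathbf x\in[0,1]^d$ and let $n$ be large enough.*

i) *Every finite combination $F=c_*+\sum_{s,\ell}c_{s,\ell}\,\widehat\mu_{s,\ell}$ with deterministic real coefficients satisfies*
$$\mathcal R(F)\ge C^{-1}n^{-\omega}(\log n)^{-4d}.$$

ii) *Fix $M\ge1$ pairs $(s_i,\ell_i)$ and a precision $\tau\in(0,1]$. Let $F$ be any measurable function of*
$$\widehat\mu_{s_i,\ell_i}+\tau\sqrt{2^{\ell_i}/n}\;\zeta_i,\qquad i=1,\dots,M,$$
*where the $\zeta_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the data. For some distribution satisfying **(H0)** and **(H1)**,*
$$\mathbb P\Big(|F-\mu(\mathbf x)|\ge\frac{\tau^2}{M}\,\frac{n^{-\omega/2}}{C(\log n)^q}\Big)\ge\frac14.$$

iii) *For every $\delta>0$ there is a constant $C_\delta$ such that, if the combination in* i) *uses at most $M\ge1$ distinct depths, then $\mathcal R(F)\ge C_\delta^{-M}n^{-\omega_0-\delta}$.*

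*The constants do not depend on $F$, $M$ or $\tau$.*

Both theorems are proved in Appendix A. They place no restriction on depths or subsample sizes, and the coefficients may depend on $n$ and $\mathbf x$. By Jensen's inequality, i) and iii) also hold for forests with finitely many trees.

Statement ii) covers nonlinear extrapolation and any choice of depth based on the readings. It gives the exponent $\omega$ whenever $M$ and $1/\tau$ are $n^{o(1)}$. One may therefore use every depth up to $\log_2n$, with perturbations that are a vanishing fraction of the standard errors found by MSTW. We make no claim about nonlinear rules with unlimited precision, or about methods that use predictions at other query points.

### 2.4 Asymptotic normality of the extrapolated ICRF

Being doubly connected, $\Omega$ has a conformal map $\Phi$ onto an annulus $\{1<|z|<R\}$ with $|\Phi|=R^u$ (Ahlfors, 1979, Chapter 6).

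**Definition 2.5 (Extrapolated ICRF).** Fix $A\ge0$. Let $\kappa$ be the smallest integer such that $T:=R^\kappa\ge\sqrt n(\log n)^A$, and let $k$ be the smallest integer such that $(\sqrt2/\alpha_1)^k\ge T$. Expand
$$G(w):=\big(\Phi(w)/\Phi(1)\big)^\kappa=\sum_{\ell\in\mathbb Z}\gamma_\ell w^\ell,\qquad\alpha_1<|w|<\sqrt2.$$
The extrapolated ICRF is
$$\widehat\mu_s^{\rm E}=\sum_{\ell=0}^kc_\ell\,\widehat\mu_{s,\ell},\qquad c_\ell=\frac{\gamma_\ell}{\gamma_0+\dots+\gamma_k}.$$

The weights depend on neither $\mathbf x$ nor the data. All terms are read from one forest of depth $k$, by truncating its trees. Since $2^{k/2}\asymp T^{1-\omega_0}$, we have $2^k=n^{1-\omega_0+o(1)}$, which is the optimal size of the plain ICRF. In particular, **(G1)** holds for $s=n$.

With $P(w)=\sum_\ell c_\ell w^\ell$, the variance is governed by the finite sum
$$v(P)=\sum_{m,m'\in\mathbb N^d}c_{|m|}c_{|m'|}\,\pi(m)\pi(m')\,2^{\sum_j\min(m_j,m_j')}.\tag{5}$$

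**Theorem 2.6.** *Assume **(H0)**, **(H1)** and **(G1)**.*

i) *For $n$ large enough, uniformly in $\mathbf x\in[0,1]^d$,*
$$\mathcal R(\widehat\mu_s^{\rm E})\le Cn^{-\omega}(\log n)^{2+2A}.$$

ii) *If $A>d+1/\omega$ and $0<\mu(\mathbf x)<1$, then*
$$\sqrt{\frac n{v(P)}}\big(\widehat\mu_s^{\rm E}-\mu(\mathbf x)\big)\xrightarrow[n\to\infty]{d}\mathcal N\big(0,\mu(\mathbf x)(1-\mu(\mathbf x))\big),$$
*and $n/v(P)$ equals $n^\omega$ up to powers of $\log n$.*

*Both statements remain true for a forest of $B\ge n$ trees.*

Theorem 2.6 is proved in Appendix B. Together with Theorem 2.4 i), it identifies the optimal exponent of affine debiasing. The perturbations of Theorem 2.4 ii) add at most $\sum_\ell|c_\ell|\sqrt{2^\ell/n}$ to the root mean squared error, and by Lemma B.1 this does not affect i). So $\omega$ is also the optimal exponent for nonlinear rules in that experiment.

Because i) is uniform in $\mathbf x$, it bounds the integrated error too. It therefore beats the exponent that Klusowski (2021) proved sharp for the plain forest.

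## 3 Extrapolated ICRFs for imbalanced classification

We use the rebalancing model of MSTW. Let $p=\mathbb P(Y=1)$, and let $f_0,f_1$ be the densities of $X$ in the two classes. The rebalanced sample consists of $n'$ i.i.d. observations with the same class densities and with class proportion $p'$. Both $p$ and $p'$ are fixed in $(0,1)$. The rebalanced regression function $\mu'$ satisfies $\mu=g\circ\mu'$, where
$$g(z)=\frac{p(1-p')z}{p'(1-p)(1-z)+p(1-p')z}$$
is the correction used by Mayala et al. (2024). We replace **(H0)** and **(H1)** by one condition.

- **(H2) Class density Condition:** $f_0$ and $f_1$ are $L$-Lipschitz and depend on a common set of at most $q$ coordinates. They take values in a fixed interval $[\underline f,\overline f]$ with $0<\underline f<1<\overline f$.

Take $\sigma=1$ and compute the extrapolated ICRF on the rebalanced sample, with $n'$ in place of $n$. Clip it to $[0,1]$, apply $g$, and call the result $\widehat\mu^{\rm E}_{{\rm IS},s}$.

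**Corollary 3.1.** *Let $\mathbf x\in[0,1]^d$ and $\omega=\omega_{1,q}$.*

i) *Under **(H2)** and **(G1)**, if $A>d+1/\omega$, then*
$$\sqrt{\frac{n'}{v(P)}}\big(\widehat\mu^{\rm E}_{{\rm IS},s}-\mu(\mathbf x)\big)\xrightarrow[n'\to\infty]{d}\mathcal N\Big(0,\ \mu(\mathbf x)^2(1-\mu(\mathbf x))^2\Big[\frac1{p'f_1(\mathbf x)}+\frac1{(1-p')f_0(\mathbf x)}\Big]\Big).$$

ii) *Theorem 2.4* ii) *holds for the rebalanced forests, with $n'$ in place of $n$ and **(H2)** in place of **(H0)** and **(H1)**, even when $p$ and $p'$ are known.*

The proof is in Appendix B. Since $v(P)\to\infty$, statement i) is unchanged if $p$ is replaced by an estimator with error $O_{\mathbb P}(n'^{-1/2})$.

Thus the choice of $p'$ affects the constant but not the exponent. For given weights, the variance decreases with each of the expected class counts $n'p'$ and $n'(1-p')$. The variance reduction in Theorem 3.5 of MSTW is of this kind: it takes $n'=n$, which increases the minority count.

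## 4 Numerical illustrations

In the additive case, $\mathcal K$ is one disc and $\Phi$ is a Möbius map. Let $w_0$ be the smaller root of $a_1w^2-(2+a_1^2-\rho_1^2)w+2a_1=0$. The points $w_0$ and $2/w_0$ are symmetric with respect to both boundary circles. Hence $\Phi$ is proportional to
$$\varphi(w)=\frac{\sqrt2\,(w-w_0)}{2-w_0w},\qquad\text{and}\qquad\omega_{1,1}=1-\frac{\log\varphi(1)}{\log\varphi(\alpha_1)}.$$

| $d$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| ICRF, $\omega_0$ | 0.454 | 0.129 | 0.014 | 0.0014 |
| $2/(d+2)$ | 0.500 | 0.167 | 0.020 | 0.0020 |
| Best debiasing, additive case, $\omega_{1,1}$ | 0.512 | 0.267 | 0.141 | 0.096 |

*Table 2: Exponents evaluated from their closed forms.*

The gain is large in high dimension, although the splits ignore the data. It stays short of the exponent $2/3$ of methods designed for additive models. These are asymptotic exponents, with constants that depend on $d$. We have run no simulations and claim no gain at a given sample size.

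## Appendix A. Proof of Theorem 2.3 and Theorem 2.4

For a real polynomial $P(w)=\sum_\ell c_\ell w^\ell$, let $b_{r,t}(P)$ be the coefficient of $z^t$ in $P(a_r+\rho_rz)$. Define
$$\beta(P)=\max_{r\le q,\ t\ge0}|b_{r,t}(P)|,\qquad\|P\|=\sum_\ell2^{\ell/2}|c_\ell|,\qquad W_P=\sum_mc_{|m|}\pi(m)2^{|m|}\mathbf 1_{Q_m}.$$
The set $Q_m\cap Q_{m'}$ has volume $2^{-\sum_j\max(m_j,m_j')}$, so (5) reads $v(P)=\int W_P^2$.

Let $|J|=r\le q$ and $\nu\in\mathbb N^J$ with $|\nu|=t$. The number of splits along $J$ is binomial, which gives
$$\mathbb P(K_J^\ell=\nu)=\pi(\nu)\binom\ell t\Big(\frac rd\Big)^ta_r^{\ell-t}=\pi(\nu)\,2^{\sigma_rt}\,b_{r,t}(w^\ell).\tag{6}$$
For $N\sim{\rm Bin}(n,\theta)$, we also use
$$\mathbb E\big[\mathbf 1\{N>0\}/N\big]\le2\,\mathbb E\big[1/(N+1)\big]\le2/(n\theta).\tag{7}$$

### A.1 Outline of the proof

Lemma A.1 shows that $\beta(P)$ and $\|P\|$ cannot both be small when $P(1)=1$. Lemma A.2 realizes each $b_{r,t}(P)$ as the bias at a test function, and Lemma A.3 compares $\|P\|$ with the standard deviation. The bump is obtained by dualizing Lemma A.1.

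### A.2 Preliminary results

**Lemma A.1 (Two-constants inequality).** *If $P$ has degree at most $k$, then*
$$|P(1)|\le\big((k+1)\beta(P)\big)^{1-\omega}\|P\|^\omega.$$

*Proof.* We have $|P|\le(k+1)\beta(P)$ on each $D_r$, and $|P|\le\|P\|$ on $\{|w|=\sqrt2\}$. If $P\ne0$, the subharmonic function $\log|P|$ is therefore at most $(1-u)\log((k+1)\beta(P))+u\log\|P\|$ on $\partial\Omega$. The same bound holds in $\Omega$, and we evaluate it at $1$. ∎

Call $\nu\in\mathbb N^r$ *balanced* if its entries differ by at most one. A balanced vector maximizes $\pi$ among the at most $(t+1)^{r-1}$ vectors with the same sum $t$. Hence $\pi(\nu)\ge(t+1)^{1-r}$.

**Lemma A.2 (Test functions).** *For $r\le q$ and $t\ge0$, there is a function $\xi_{r,t}\in\mathcal F_{\sigma,q}\big(32^r(t+1)^{r-1}\big)$ of the first $r$ coordinates such that*
$$\xi_{r,t}(\mathbf x)=0,\qquad\mathcal A_\ell\,\xi_{r,t}=b_{r,t}(w^\ell)\quad\text{for all }\ell.$$
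*In addition, $\|\xi_{1,t}\|_\infty\le4$.*

*Proof.* Let $\phi_{j,t}$ be the sum of a symmetric tent of height $4$ on $I_j(t)\setminus I_j(t+1)$ and, if $t\ge1$, a symmetric tent of height $-2$ on $I_j(t-1)\setminus I_j(t)$. The tents have integrals $2^{-t}$ and $-2^{-t}$. Therefore
$$\text{the average of }\phi_{j,t}\text{ over }I_j(t')\text{ equals }\mathbf 1\{t'=t\}.\tag{8}$$
Moreover $\phi_{j,t}(x_j)=0$, $|\phi_{j,t}|\le4$, $\int\phi_{j,t}^2\le4\cdot2^{-t}$, and $\phi_{j,t}$ is $16\cdot2^t$-Lipschitz.

Take a balanced $\nu\in\mathbb N^r$ with $|\nu|=t$ and set
$$\xi_{r,t}(y)=\frac{2^{-\sigma_rt}}{\pi(\nu)}\prod_{j\le r}\phi_{j,\nu_j}(y_j).$$
The formula for $\mathcal A_\ell\xi_{r,t}$ follows from (8) and (6).

The difference $\Delta_J\xi_{r,t}$ vanishes unless $J\subset\{1,\dots,r\}$, in which case it factorizes. Since $\nu_j\le t/r+1$, each $j\in J$ contributes at most $32\cdot2^{t/r}|y_j-z_j|$, and each other $j\le r$ contributes at most $4$. If $|J|\le\sigma$, then $|J|t/r\le\sigma_rt$, which gives the stated constant. Finally, $\pi(\nu)=1$ when $r=1$. ∎

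**Lemma A.3 (Size of $v(P)$).** *We have $\sqrt{v(P)}\le\|P\|$ and, for every $\ell$,*
$$2^{\ell/2}|c_\ell|\le2^d(\ell+1)^{d-1}\sqrt{v(P)}.$$

*Proof.* The first bound is the triangle inequality in $L^2$. For the second, take a balanced $m\in\mathbb N^d$ with $|m|=\ell$ and let $\phi(y)=\prod_j\phi_{j,m_j}(y_j)$. By (8), $\int W_P\phi=c_\ell\pi(m)$. Since $\int\phi^2\le4^d2^{-\ell}$, the Cauchy–Schwarz inequality concludes. ∎

### A.3 Proof of Theorem 2.3

**Construction of the bump.** Let $k=\lceil\log_2n\rceil$ and $H=n^{-\omega/2}/(k+1)$. By Lemma A.1, every real $P$ of degree at most $k$ satisfies
$$H|P(1)|\le\max\big(\beta(P),\|P\|/\sqrt n\big).$$
The right side is the larger of the $\ell^\infty$ norm of $(b_{r,t}(P))_{r\le q,t\le k}$ and the $\ell^1$ norm of $(c_\ell\sqrt{2^\ell/n})_{\ell\le k}$. By the Hahn–Banach theorem, there are real numbers $\lambda_{r,t}$ and $e_\ell$ with $\sum|\lambda_{r,t}|+\max|e_\ell|\le1$ such that, for all these $P$,
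$$HP(1)=\sum_{r,t}\lambda_{r,t}b_{r,t}(P)+\sum_\ell e_\ell c_\ell\sqrt{2^\ell/n}.$$

Set $\xi^*=H-\sum_{r,t}\lambda_{r,t}\xi_{r,t}$ and $\Lambda=32^q(k+1)^{q-1}$. By Lemma A.2, $\xi^*\in\mathcal F_{\sigma,q}(\Lambda)$ and $\xi^*(\mathbf x)=H$. Taking $P=w^\ell$ gives $\mathcal A_\ell\xi^*=e_\ell\sqrt{2^\ell/n}$ for $\ell\le k$. In particular, $|\int\xi^*|=|\mathcal A_0\xi^*|\le n^{-1/2}$. Define
$$\xi=\frac{\xi^*-\int\xi^*}{d\Lambda}.$$
This function belongs to $\mathcal F_{\sigma,q}(1/d)$. It has mean zero and oscillation at most $1$, so $\|\xi\|_\infty\le1$. Since $\omega<1$, we have $n^{-1/2}=o(H)$, which gives the first part of (3). The second part holds for $\ell\le k$ because $d\Lambda\ge2$, and for $\ell>k$ because $\|\xi\|_\infty\le1$.

**Coupling.** Use the same covariates in both samples. With independent uniform variables $U_i$, let $Y_i^{(0)}=\mathbf 1\{U_i\le p\}$ and $Y_i^{(1)}=\mathbf 1\{U_i\le p+\eta\xi(X_i)\}$. The differences $V_i=Y_i^{(1)}-Y_i^{(0)}$ satisfy $\mathbb E[V_i\mid X_i]=\eta\xi(X_i)$ and $\mathbb E[V_i^2\mid X_i]\le\eta$.

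The increments $h_s(N+1)-h_s(N)=\binom{n-N-1}{s-1}/\binom ns$ are nonnegative and nonincreasing. The linear interpolation of $h_s$ is thus concave and nondecreasing, with $h_s(0)=0$ and $h_s\le1$. Hence $0\le h_s(b)-h_s(a)\le(b-a)/b$ for $0\le a<b\le n$. With $\bar N=n2^{-\ell}$, this gives
$$|h_s(N)-h_s(\bar N)|\le|N-\bar N|/\bar N\qquad\text{for every }s.$$

Let $\overline V_m$ be the mean of the $V_i$ in $Q_m$. By (1), the difference $\widehat\mu^{(1)}_{s,\ell}-\widehat\mu^{(0)}_{s,\ell}$ equals
$$\eta h_s(\bar N)\mathcal A_\ell\xi+\eta\sum_{|m|=\ell}\pi(m)\big(h_s(N_m)-h_s(\bar N)\big)\langle\xi\rangle_m+\sum_{|m|=\ell}\pi(m)h_s(N_m)\big(\overline V_m-\eta\langle\xi\rangle_m\big).$$
Take the maximum absolute value over $s$ in each term. By (3), the bound ${\rm Var}(N_m)\le\bar N$ and (7), the three $L^2$ norms are at most $\eta/\sqrt{\bar N}$, $\eta/\sqrt{\bar N}$ and $\sqrt{2\eta/\bar N}$. Since $\eta\le1$ and $(2+\sqrt2)^2<12$, we obtain (4). ∎

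### A.4 Proof of Theorem 2.4

**Statement i).** Put $\epsilon^2=\mathcal R(F)$, and let $P$ have coefficients
$$c_\ell=\sum_sc_{s,\ell}\big(1-(1-2^{-\ell})^s\big).$$
Under **(H0)**, $\mathbb E h_s(N_m)=1-(1-2^{-|m|})^s$. So (1) gives, for every measurable regression function $\mu$,
$$\mathbb EF=c_*+\sum_\ell c_\ell\mathcal A_\ell\mu=c_*+\int W_P\,\mu.\tag{9}$$

We can also write $F=c_*+\sum_i\chi_iY_i$, where the $\chi_i$ depend only on the covariates. Comparing with (9) and using symmetry, we get $n\,\mathbb E[\chi_i\mid X_i]=W_P(X_i)$. For $\mu\equiv1/2$, conditioning on the covariates and applying Jensen's inequality yield
$$\epsilon^2\ge{\rm Var}(F)\ge\frac14\sum_i\mathbb E\chi_i^2\ge\frac{v(P)}{4n}.\tag{10}$$

Let $\eta=\min(1/2,L)$. The biases at $1/2$ and at $1/2+\eta\xi$ are both at most $\epsilon$ in absolute value. Subtracting them, and using Lemma A.3, (3) and (10), we find
$$\xi(\mathbf x)\le\frac{2\epsilon}\eta+\sum_\ell|c_\ell\mathcal A_\ell\xi|\le\frac{2\epsilon}\eta+2^d\sqrt{v(P)}\sum_\ell(\ell+1)^{d-1}\min(n^{-1/2},2^{-\ell/2})\le C\epsilon(\log n)^d.$$
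The claim follows from (3) and $q\le d$.

**Statement ii).** Fix $p\in(0,1)$ and $0<\eta_0\le\min(p,1-p,L)$, and let $\eta=\eta_0\tau^2/(8M)$. Consider the regression functions $p$ and $p+\eta\xi$.

Two Gaussian laws with identity covariance and means at distance $a$ are within total variation $a/\sqrt{2\pi}$. Condition on the coupled samples and use (4). The two laws of the readings are then within total variation
$$\frac{\sqrt{12\eta M}}{\tau\sqrt{2\pi}}\le\frac12.$$
The two targets differ by $\eta\xi(\mathbf x)$. Under at least one of the two laws, $F$ therefore errs by $\eta\xi(\mathbf x)/2$ or more with probability at least $1/4$.

**Statement iii).** We use Turán's lemma (Turán, 1953; Nazarov, 1993). It states that if $P$ has at most $M$ nonzero coefficients and $E$ is an arc of angle $\vartheta$ in the circle $\{|w|=\rho\}$, then
$$\max_{|w|=\rho}|P|\le(C_0/\vartheta)^{M-1}\max_E|P|,$$
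where $C_0$ is an absolute constant.

Keep the notation of i). Comparing $\mu\equiv0$ and $\mu\equiv1$ in (9) gives $|P(1)-1|\le2\epsilon$. Comparing $1/2$ and $1/2+\min(1/8,L/32)\,\xi_{1,t}$ gives $|b_{1,t}(P)|\le C\epsilon$ for all $t$. Hence, on any fixed compact subset of the interior of $D_1$, we have $|P|\le C\epsilon$.

Fix $a_1<\rho<\alpha_1$ and $1<\rho'<\sqrt2$. A small arc of $\{|w|=\rho\}$ around the point $\rho$ lies in the interior of $D_1$, so $|P|\le C^M\epsilon$ on this whole circle. By Lemma A.3 and (10), $|P|\le C\sqrt n\,\epsilon$ on $\{|w|=\rho'\}$. Hadamard's three-circle theorem gives
$$1-2\epsilon\le|P(1)|\le C^M\epsilon\,n^{\omega'/2},\qquad\omega'=\frac{\log(1/\rho)}{\log(\rho'/\rho)}.$$
It remains to choose $\rho$ and $\rho'$ so close to $\alpha_1$ and $\sqrt2$ that $\omega'\le\omega_0+\delta$. ∎

## Appendix B. Proof of Theorem 2.6 and Corollary 3.1

Here $T$, $k$ and $P$ are those of Definition 2.5. Thus $k\asymp\log n$, and $2^k/n$ tends to zero polynomially fast. Under **(G1)**, for any $a>0$, the quantity $\exp(-as2^{-k})$ decays faster than every power of $n$.

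### B.1 Preliminaries on the weights

**Lemma B.1 (Size of the weights).** *For $n$ large enough, the $c_\ell$ are well defined and real, and:*

i) *$\beta(P)\le CT^{-\omega}$ and $\|P\|\le CkT^{1-\omega}$;*

ii) *$\sqrt{v(P)}\ge C^{-1}k^{1-d-1/\omega}\,T^{1-\omega}$;*

iii) *$\sum_\ell|c_\ell|(\sqrt2\alpha_1)^\ell=o\big(\sqrt{v(P)}\big)$.*

*Proof.* We have $|G|=T^{u-\omega}$ and $G(1)=1$. Since $u(\bar w)=u(w)$, the holomorphic function $\overline{G(\bar w)}/G(w)$ has modulus one, so it is identically $1$. Hence the $\gamma_\ell$ are real.

For $\alpha_1<\rho<\sqrt2$, put $u_\rho=\max_{|w|=\rho}u<1$. Cauchy's estimate, followed by the limit $\rho\to\sqrt2$, gives
$$|\gamma_\ell|\le\rho^{-\ell}T^{u_\rho-\omega},\qquad|\gamma_\ell|\le2^{-\ell/2}T^{1-\omega}.\tag{11}$$

Next, let $\psi$ be holomorphic near $\overline\Omega$. Deform the unit circle to the boundary of the union of the discs $D_r$, with radii increased by a small $\varepsilon$. This Jordan curve has length at most $2\pi q$. Letting $\varepsilon\to0$, we obtain
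$$\Big|\frac1{2\pi i}\oint_{|z|=1}G(z)\psi(z)\,dz\Big|\le q\,T^{-\omega}\max_{\partial\mathcal K}|\psi|.\tag{12}$$

With $\psi(z)=z^{\ell-1}$, this gives $|\gamma_{-\ell}|\le qT^{-\omega}\alpha_1^{\ell-1}$ for $\ell\ge1$. By (11) and Proposition 2.2 i),
$$\sum_{\ell>k}|\gamma_\ell|\le C2^{-k/2}T^{1-\omega}\le CT^{\omega_0-\omega}\to0.$$
Since $\sum_{\ell\in\mathbb Z}\gamma_\ell=G(1)=1$, it follows that $\gamma_0+\dots+\gamma_k\to1$. The weights are thus well defined, and (11) gives the bound on $\|P\|$.

For $|w|<1$, the function $G_+(w)=\sum_{\ell\ge0}\gamma_\ell w^\ell$ is the Cauchy integral of $G$ over the unit circle. Therefore
$$b_{r,t}(G_+)=\frac1{2\pi i}\oint_{|z|=1}G(z)\frac{\rho_r^t}{(z-a_r)^{t+1}}\,dz.$$
We have $|z-a_r|\ge\rho_r$ on $\partial\mathcal K$, so (12) bounds this by $qT^{-\omega}/\rho_r$, uniformly in $t$. Moreover, $|b_{r,t}(w^\ell)|\le(a_r+\rho_r)^\ell\le\alpha_1^\ell$. Truncating $G_+$ at degree $k$ thus changes $b_{r,t}$ by at most
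$$T^{1-\omega}\sum_{\ell>k}(\alpha_1/\sqrt2)^\ell\le CT^{-\omega},$$
by the choice of $k$. This proves i).

Since $P(1)=1$, Lemma A.1 and i) give $\|P\|\ge C^{-1}k^{1-1/\omega}T^{1-\omega}$. Lemma A.3 gives $\|P\|\le Ck^d\sqrt{v(P)}$, and ii) follows.

Finally, apply (11) with a fixed $\rho\in(\sqrt2\alpha_1,\sqrt2)$. The sum in iii) is at most $CT^{u_\rho-\omega}$, which is polynomially smaller than the bound in ii). ∎

### B.2 Bias and fluctuations

Let $p_m=\mathbb P(X\in Q_m)$ and $\theta_m=\mathbb P(Y=1\mid X\in Q_m)$, and put $\theta(P)=\sum_mc_{|m|}\pi(m)\theta_m$.

**Lemma B.2 (Bias).** *Suppose that*
$$\theta_m=\mu(\mathbf x)+\sum_{1\le|J|\le q}\theta_J(m_J),\qquad|\theta_J(\nu)|\le C2^{-\sigma_{|J|}|\nu|}.\tag{13}$$
*Then $|\theta(P)-\mu(\mathbf x)|\le CkT^{-\omega}$. This is $o(\sqrt{v(P)/n})$ if $A>d+1/\omega$. Moreover, **(H0)** and **(H1)** imply (13), uniformly in $\mathbf x$ and $\mu$.*

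*Proof.* By (6) and $P(1)=1$, with $r=|J|$,
$$\theta(P)-\mu(\mathbf x)=\sum_J\sum_{t\le k}b_{r,t}(P)\,2^{\sigma_rt}\sum_{|\nu|=t}\pi(\nu)\theta_J(\nu).$$
This is at most $Ck\beta(P)\le CkT^{-\omega}$ in absolute value. By Lemma B.1 ii), its ratio to $\sqrt{v(P)/n}$ is at most $Ck^{d+1/\omega}\sqrt n/T$, which tends to zero for $A>d+1/\omega$.

Under **(H1)**, $\mu(y)-\mu(\mathbf x)=\sum_{1\le|J|\le q}\Delta_J\mu(y,\mathbf x)$, and each term depends only on $y_J$. Under **(H0)** we may therefore take $\theta_J(m_J)=\langle\Delta_J\mu(\cdot,\mathbf x)\rangle_m$. Let $J_0\subset J$ index the $\min(\sigma,r)$ largest entries of $m_J$, whose sum is at least $\sigma_r|m_J|$. The difference $\Delta_J\mu$ is a signed sum of at most $2^r$ differences $\Delta_{J_0}\mu$. On $Q_m$, each of them is bounded by $L2^{-\sigma_r|m_J|}$. ∎

**Proposition B.3 (Fluctuations).** *Assume **(G1)**, and let $X$ have a density $f\ge\underline f>0$. For $n$ large enough,*
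$$\mathbb E\big(\widehat\mu_s^{\rm E}-\theta(P)\big)^2\le C\|P\|^2/n,$$
*where $C$ depends only on $\underline f$. If moreover $f$ and $\mu$ are Lipschitz and $0<\mu(\mathbf x)<1$, then*
$$\sqrt{\frac n{v(P)}}\big(\widehat\mu_s^{\rm E}-\theta(P)\big)\xrightarrow[n\to\infty]{d}\mathcal N\Big(0,\frac{\mu(\mathbf x)(1-\mu(\mathbf x))}{f(\mathbf x)}\Big).$$

*Proof.* Let $S_m=\sum_i\mathbf 1_{Q_m}(X_i)(Y_i-\theta_m)$. With $0/0=0$, we have
$$h_s(N_m)\overline Y_m-\theta_m=S_m/N_m+E_m,\qquad|E_m|\le1-h_s(N_m).$$
Here $\mathbb EE_m^2\le\mathbb E|E_m|\le(1-p_m)^s$, and $\mathbb E(S_m/N_m)^2\le1/(np_m)$ by (7). Since $p_m\ge\underline f2^{-|m|}$, Minkowski's inequality and **(G1)** prove the first claim.

We next linearize the ratio. By Cauchy–Schwarz,
$$\mathbb E\Big|\frac{S_m}{N_m}-\frac{S_m}{np_m}\Big|=\mathbb E\Big|\frac{S_m}{N_m}\Big(1-\frac{N_m}{np_m}\Big)\Big|\le\frac1{np_m}.$$
Put $\varepsilon_i=Y_i-\mu(X_i)$ and $\delta_m=\max_j2^{-m_j}$. The difference
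$$\frac{S_m}{np_m}-\frac{2^{|m|}}{nf(\mathbf x)}\sum_i\mathbf 1_{Q_m}(X_i)\varepsilon_i$$
is an average of $n$ centered i.i.d. terms, each bounded by $C2^{|m|}\delta_m\mathbf 1_{Q_m}(X_i)$. Its $L^2$ norm is thus at most $C\delta_m\sqrt{2^{|m|}/n}$. Furthermore,
$$\sum_{|m|=\ell}\pi(m)\delta_m\le d\,\mathbb E2^{-K_1^\ell}=d\alpha_1^\ell.$$
Summing over $m$, we obtain
$$\mathbb E\Big|\widehat\mu_s^{\rm E}-\theta(P)-\frac{\sum_iW_P(X_i)\varepsilon_i}{nf(\mathbf x)}\Big|\le C\|P\|\Big(\frac{2^{k/2}}n+e^{-\underline fs2^{-k}}\Big)+\frac C{\sqrt n}\sum_\ell|c_\ell|(\sqrt2\alpha_1)^\ell.$$
The right side is $o(\sqrt{v(P)/n})$, by $\|P\|\le Ck^d\sqrt{v(P)}$ and Lemma B.1 iii).

It remains to treat the i.i.d. sum. Its terms have variance $\|W_P\psi\|_2^2$, where $\psi=\sqrt{\mu(1-\mu)f}$. Since $\psi^2$ is Lipschitz and $\psi(\mathbf x)>0$, we have $|\psi-\psi(\mathbf x)|\le C\delta_m$ on $Q_m$. Hence
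$$\|W_P(\psi-\psi(\mathbf x))\|_2\le C\sum_\ell|c_\ell|(\sqrt2\alpha_1)^\ell=o\big(\sqrt{v(P)}\big),$$
and the variance is equivalent to $\psi(\mathbf x)^2v(P)$. Finally, $\|W_P\|_\infty\le2^{k/2}\|P\|=o(\sqrt{nv(P)})$, so Lindeberg's condition holds. ∎

### B.3 Proof of Theorem 2.6

By Lemmas B.1 and B.2 and Proposition B.3, the root mean squared error is at most
$$Ck\big(T^{-\omega}+T^{1-\omega}/\sqrt n\big)\le Cn^{-\omega/2}(\log n)^{1+A}.$$
This is i). The CLT in ii) follows from Proposition B.3 and Lemma B.2. The order of $v(P)$ follows from Lemmas A.3 and B.1.

Now consider $B$ trees. Given the data, their extrapolated predictions are i.i.d. with mean $\widehat\mu_s^{\rm E}$, and they are bounded by $\sum_\ell|c_\ell|$. Since $\sqrt2\alpha_1>1$, Lemma B.1 iii) shows that this sum is $o(\sqrt{v(P)})$. For $B\ge n$, the Monte Carlo error is thus $o(\sqrt{v(P)/n})$ in $L^2$. ∎

### B.4 Proof of Corollary 3.1

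**Statement i).** The rebalanced covariate has the Lipschitz density $f=p'f_1+(1-p')f_0\ge\underline f$. The function $\mu'=p'f_1/f$ is Lipschitz with values in $(0,1)$, and the cell probabilities are $\theta_m=p'\langle f_1\rangle_m/\langle f\rangle_m$.

To check (13), allow $m_j=\infty$, meaning that coordinate $j$ is frozen at $x_j$. Define
$$\theta_J(m_J)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\theta_{(m_{J'},\infty)}.$$
Then $\theta_m=\mu'(\mathbf x)+\sum_{J\ne\emptyset}\theta_J(m_J)$, and $\theta_J=0$ unless all coordinates in $J$ are active. Replacing $m_j$ by $\infty$ changes $\theta_m$ by at most $C2^{-m_j}$. Pairing the terms along the largest entry of $m_J$ gives $|\theta_J(m_J)|\le C2^{-|m_J|/|J|}$, which is (13) for $\sigma=1$.

Lemma B.2 and Proposition B.3 now give a CLT centered at $\mu'(\mathbf x)$, with limiting variance $\mu'(1-\mu')/f$ evaluated at $\mathbf x$. The map $g$ is a translation on the logit scale, so $g'(\mu')=\mu(1-\mu)/(\mu'(1-\mu'))$. The delta method concludes, because
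$$\frac1{\mu'(1-\mu')f}=\frac1{p'f_1}+\frac1{(1-p')f_0}.$$

**Statement ii).** Take $\xi$ from Theorem 2.3 for the sample size $n'$. For $\mu'\in\{p',p'+\eta\xi\}$, set $f_1=\mu'/p'$ and $f_0=(1-\mu')/(1-p')$. These are densities because $\int\xi=0$, and they satisfy **(H2)** when $\eta$ is below a constant $\eta_0$. The rebalanced covariate is uniform in both cases, so the total variation bound in the proof of Theorem 2.4 ii) applies. Since $g'$ is bounded away from zero on $[0,1]$, the two values of $\mu(\mathbf x)$ differ by at least $\eta\xi(\mathbf x)/C$. ∎

## Appendix C. Proof of Proposition 2.2

Each comparison below is an application of the maximum principle.

**Statement i).** We have $\omega<1$ because $1\in\Omega$. On the boundary of the annulus $\alpha_1<|w|<\sqrt2$,
$$u(w)\ge\frac{\log(|w|/\alpha_1)}{\log(\sqrt2/\alpha_1)}.$$
The point $-\alpha_1$ lies outside $\mathcal K$, because $a_r>0$ for $r<d$ and $\rho_d\le2^{-1/d}<\alpha_1$. The inequality is strict at that point, and hence inside the annulus. Thus $\omega>\omega_0$.

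If $(\sigma,q)=(1,d)$, then $\mathcal K$ contains $\{|w|\le2^{-1/d}\}$. On $\partial\Omega$ we therefore have
$$u(w)\le\frac{1/d+\log_2|w|}{1/d+1/2},$$
with strict inequality at $\alpha_1\in\partial\mathcal K$. Evaluating at $1$ gives $\omega_{1,d}<2/(d+2)$.

**Statement ii).** Put $\rho=(q-1/2)/d$. By (2), $D_q\subset\mathcal K\subset\{|w-a_q|\le\rho\}$. On the outer circle, $\sqrt2-a_q\le|w-a_q|\le1+\sqrt2$. Hence, on $\Omega$,
$$\frac{\log(|w-a_q|/\rho)}{\log((1+\sqrt2)/\rho)}\le u(w)\le\frac{\log(|w-a_q|/\rho_q)}{\log((\sqrt2-a_q)/\rho_q)}.$$
Evaluate at $w=1$. On the left, the numerator is $-\log(1-1/(2q))\ge1/(2q)$ and the denominator is at most $\log(5d/q)$. On the right, the numerator is $(\log2)/q$ and the denominator is at least $\log(1+0.4\,d/q)$. For $q=1$, both numerators equal $\log2$, which gives the equivalent of $\omega_{1,1}$.

**Statement iii).** Now $\rho_r=r/(2d)$, so $\mathcal K$ lies in the cone $|\arg(1-w)|\le\pi/6$. On the part of $\{|w|<\sqrt2\}$ outside this cone,
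$$u(w)\ge(1+\sqrt2)^{-3/5}\,{\rm Re}\,(w-1)^{3/5},$$
because the right side is at most $1$ and vanishes on the sides of the cone. The disc $\{|w-1|<1/(2d)\}$ lies in $\Omega$, so Harnack's inequality gives
$$\omega\ge\tfrac13\,u\big(1+\tfrac1{4d}\big)\ge\tfrac13\big(4(1+\sqrt2)d\big)^{-3/5}\ge\tfrac1{12}d^{-3/5}.$$

For the upper bound, we first show that $a_1+z\in\mathcal K$ whenever $|z|\le1/4$ and $|\arg(-z)|\le\pi/6$. Put $\lambda=2|z|/\sqrt3$ and $r=\lceil d\lambda\rceil+1\le d$. Then $|z+\lambda|^2\le|z|^2+\lambda^2-\sqrt3\lambda|z|=\lambda^2/4$. Since $r-2\le d\lambda\le r-1$,
$$|a_1+z-a_r|\le\frac\lambda2+\Big(\frac{r-1}d-\lambda\Big)\le\frac r{2d},$$
as claimed.

For $d>4$, it follows that $\omega$ is at most the harmonic measure, seen from $z=1/d$, of the circular arc of the sector $\{|z|<1/4,\ |\arg z|<5\pi/6\}$. The map $z\mapsto(4z)^{3/5}$ sends this sector onto the right half of the unit disc. There, the harmonic measure of the semicircle seen from $y\in(0,1)$ is $(4/\pi)\arctan y$. Thus
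$$\omega\le\frac4\pi\Big(\frac4d\Big)^{3/5}\le3d^{-3/5}.$$
For $d\le4$, the bound exceeds $1$ and holds trivially. ∎
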